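# A Single Potential for ADMM with Adaptive Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2017) gave an ergodic $O(1/k)$ rate for ADMM with node-specific penalties whose relative changes are summable. We derive this rate, and the convergence of the residuals, from one telescoping sum. The proof uses a potential that cannot increase when the penalties change, and it needs no bound on the iterates. The resulting constant is optimal for every sequence of relative changes. Our bound implies the originally stated one for every sequence for which that statement is true. For the other sequences, an example shows that the original constant is too small, by a factor of at most two.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^m\to\mathbb R$ be convex, and let $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $b\in\mathbb R^p$. The alternating direction method of multipliers (ADMM) treats the problem

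$$
\min_{u,v}\ f(u)+g(v)\qquad\text{subject to}\quad Au+Bv=b \tag{1}
$$

by updating $u$, $v$ and a multiplier in turn. In its consensus form (Boyd et al., 2011), each of $N$ workers holds a block $u_i\in\mathbb R^d$, and the constraints read $u_i=v$.

The speed of the method depends on a penalty parameter. Xu et al. (2017) let every worker tune its own penalty during the run. Their main theorem is an ergodic $O(1/k)$ rate under the assumption that the relative changes $\epsilon_k$ of the penalties are summable.

The difficulty is that each step of ADMM is measured in its own norm, so the usual estimates do not telescope. Xu et al. prove a contraction inequality and unroll it to control the distance from the iterates to a solution. They then sum a second inequality and estimate the accumulated error caused by the changes of norm. The argument rests on four lemmas, with proofs deferred to a supplement.

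We choose a potential for which this error never appears. The proof consists of the standard inequality for one ADMM step (Lemma 1), a one-line comparison of two quadratic functions (Lemma 2), and a sum. It is self-contained and applies to arbitrary positive definite penalty matrices.

The original statement needs one correction. Write $S=\sum_k\epsilon_k$ and $P=\prod_k(1+\epsilon_k)$. Where Xu et al. have the coefficient $SP$, we obtain $2(P-1)$. This is never larger than $2SP$, and it is smaller than $SP$ when $S\ge2$. Section 5 shows that $2(P-1)$ cannot be lowered for any sequence $(\epsilon_k)$. Thus, for each such sequence, the original inequality either follows from ours or is false.

## 2. Related work

For a constant penalty, He and Yuan (2012) proved the ergodic $O(1/k)$ rate in variational inequality form. Lemma 1 is their one-step estimate written for a matrix penalty, and we claim no novelty for it. Convergence under summable changes was proved by He et al. (2000), and later through Douglas–Rachford splitting by Lorenz and Tran-Dinh (2019) and Lin et al. (2026).

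Apart from Xu et al. (2017), the closest rate result is that of Gonçalves et al. (2017). Under essentially the same assumption, they bound ergodic residuals of a proximal ADMM by embedding it in a variable metric hybrid proximal extragradient framework. Tang and Toh (2023) treat scalar penalties and averages weighted by those penalties. Xiao and Razaviyayn (2026) bound the best residual under changes that need not be summable, assuming bounded iterates.

Our potential draws on two known ideas. Rescaling by products of the factors $1+\epsilon_k$ is the classical treatment of almost decreasing sequences (Robbins and Siegmund, 1971). Paying for an error in a gap inequality with the descent towards a solution is the principle of Dai and Yan (2026), who apply it to primal-dual methods with fixed stepsizes. The example in Section 5 adapts the spiral that Douglas–Rachford splitting traces for two lines in the plane (Bauschke et al., 2014). To our knowledge, the potential (8) and the optimal constant are new.

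## 3. ADMM with variable penalties

Let $T^0,T^1,\dots$ be symmetric positive definite matrices, and write $\|x\|_T^2=x^\top Tx$. From an arbitrary starting point, ADMM computes

$$
\begin{aligned}
u^{k+1}&\in\arg\min_u\ f(u)-\langle\lambda^k,Au\rangle+\tfrac12\|b-Au-Bv^k\|_{T^k}^2,\\
v^{k+1}&\in\arg\min_v\ g(v)-\langle\lambda^k,Bv\rangle+\tfrac12\|b-Au^{k+1}-Bv\|_{T^k}^2,\\
\lambda^{k+1}&=\lambda^k+T^k(b-Au^{k+1}-Bv^{k+1}).
\end{aligned} \tag{2}
$$

Node-specific penalties correspond to $T^k=\operatorname{diag}(\tau_1^kI_d,\dots,\tau_N^kI_d)$. We analyze one run of the method, so $T^k$ may depend on the iterates in any way. Like Xu et al., we assume that the minimizers in (2) exist and that (1) has a primal-dual solution.

With $\hat\lambda^{k+1}=\lambda^k+T^k(b-Au^{k+1}-Bv^k)$, the optimality conditions for the two minimizations are

$$
A^\top\hat\lambda^{k+1}\in\partial f(u^{k+1}),\qquad B^\top\lambda^{k+1}\in\partial g(v^{k+1}). \tag{3}
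$$

The analysis also covers proper convex $f$ and $g$ that take the value $+\infty$, with test points taken in their domains.

## 4. Convergence analysis

### 4.1. Preliminaries

**Notation.** We follow the notation of Xu et al. Put $y=(u;v)$, $z=(u;v;\lambda)$, $\phi(y)=f(u)+g(v)$, and

$$
F(z)=\begin{pmatrix}-A^\top\lambda\\-B^\top\lambda\\Au+Bv-b\end{pmatrix},\qquad
H^k=\operatorname{diag}\big(0,\ B^\top T^kB,\ (T^k)^{-1}\big).
$$

We abbreviate the seminorm $\|\cdot\|_{H^k}$ to $\|\cdot\|_k$. The iterates, the intermediate points and their averages are

$$
z^k=(u^k;v^k;\lambda^k),\qquad \tilde z^k=(u^k;v^k;\hat\lambda^k),\qquad \bar z^l=\frac1l\sum_{k=1}^l\tilde z^k .
$$

**Variational inequality formulation.** The gap of $z'$ against a test point $z$ is

$$
G(z',z)=\phi(y')-\phi(y)+(z'-z)^\top F(z'). \tag{4}
$$

The linear part of $F$ is skew-symmetric, so $F(z')$ may be replaced by $F(z)$ in (4). Hence $G(\cdot,z)$ is convex, and the variational inequality that characterizes a primal-dual solution $z^*$ reads

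$$
G(z',z^*)\ge0\qquad\text{for all }z'. \tag{5}
$$

We fix any such $z^*$.

**One step.** Let $R_k=\|b-Au^{k+1}-Bv^k\|_{T^k}^2$.

**Lemma 1.** *For all $k\ge0$ and all $z$,*

$$
2G(\tilde z^{k+1},z)+R_k\le\|z^k-z\|_k^2-\|z^{k+1}-z\|_k^2. \tag{6}
$$

*Proof.* Write $T=T^k$, $r=b-Au^{k+1}-Bv^{k+1}$ and $s=B(v^{k+1}-v^k)$. Then $\lambda^{k+1}=\lambda^k+Tr$, $\hat\lambda^{k+1}=\lambda^{k+1}+Ts$ and $R_k=\|r+s\|_T^2$. By (3),

$$
\phi(y^{k+1})-\phi(y)\le\langle\hat\lambda^{k+1},A(u^{k+1}-u)\rangle+\langle\lambda^{k+1},B(v^{k+1}-v)\rangle .
$$

Insert this in (4). The terms in $A(u^{k+1}-u)$ cancel, leaving

$$
\begin{aligned}
2G(\tilde z^{k+1},z)
&\le-2\langle Ts,B(v^{k+1}-v)\rangle-2\langle\lambda^{k+1}+Ts-\lambda,\,r\rangle\\
&=2(z^k-z^{k+1})^\top H^k(z^{k+1}-z)-2\langle Ts,r\rangle\\
&=\|z^k-z\|_k^2-\|z^{k+1}-z\|_k^2-\big(\|s\|_T^2+\|r\|_T^2+2\langle Ts,r\rangle\big).
\end{aligned}
$$

The last bracket is $R_k$. ∎

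### 4.2. Convergence criteria

**Assumption 1.** *There are numbers $\epsilon_k\ge0$ with $S=\sum_{k\ge1}\epsilon_k<\infty$ such that, for all $k\ge1$,*

$$
T^k\preceq(1+\epsilon_k)T^{k-1},\qquad (T^k)^{-1}\preceq(1+\epsilon_k)(T^{k-1})^{-1}.
$$

Set $P=\prod_{k\ge1}(1+\epsilon_k)\le e^S$. For diagonal penalties, the least admissible $\epsilon_k$ is

$$
\max_i\ \max\{\tau_i^k/\tau_i^{k-1},\ \tau_i^{k-1}/\tau_i^k\}-1 .
$$

This is the quantity $(\eta^k)^2$ of Xu et al. With this choice, Assumption 1 is their assumption, and $S$ and $P$ are their $C_\eta^\Sigma$ and $C_\eta^\Pi$.

The following weights measure how much adaptation is still to come:

$$
c_k=2\prod_{t>k}(1+\epsilon_t)-2\ \ge 0,\qquad\text{so that}\qquad (1+\epsilon_k)c_k=c_{k-1}-2\epsilon_k. \tag{7}
$$

Fix a test point $z$ and define the potential

$$
V_k(w)=\|w-z\|_k^2+c_k\big(\|w-z^*\|_k^2+\|z-z^*\|_k^2\big). \tag{8}
$$

When the penalty changes, the drop in the weight pays for the growth of the norm.

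**Lemma 2.** *Under Assumption 1, $V_k(w)\le V_{k-1}(w)$ for all $k\ge1$ and all $w$.*

*Proof.* Let $D=\|w-z\|_{k-1}^2$ and $E=\|w-z^*\|_{k-1}^2+\|z-z^*\|_{k-1}^2$, so that $D\le2E$. Assumption 1 gives $H^k\preceq(1+\epsilon_k)H^{k-1}$ block by block. Hence, by (7),

$$
V_k(w)\le(1+\epsilon_k)(D+c_kE)=V_{k-1}(w)+\epsilon_k(D-2E)\le V_{k-1}(w).\qquad∎
$$

By (5), Lemma 1 at $z^*$ gives $\|z^{k+1}-z^*\|_k\le\|z^k-z^*\|_k$. So Lemma 1 at $z$, followed by Lemma 2, gives for $k\ge1$

$$
2G(\tilde z^{k+1},z)+R_k\ \le\ V_k(z^k)-V_k(z^{k+1})\ \le\ V_{k-1}(z^k)-V_k(z^{k+1}).
$$

The right side telescopes and the potential is nonnegative. Therefore, for all $l\ge1$,

$$
\sum_{k=1}^{l-1}\big(2G(\tilde z^{k+1},z)+R_k\big)\le V_0(z^1). \tag{9}
$$

Both convergence theorems follow from (9), independently of each other. We number them as in Xu et al. (2017).

**Theorem 1.** *Under Assumption 1, $\|z^{k+1}-z^k\|_k^2\to0$.*

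*Proof.* Taking $z=z^*$ in (9) shows that $\sum_kR_k<\infty$. Let $k\ge1$, and let $r,s$ be as in the proof of Lemma 1. By (3) and the monotonicity of $\partial g$,

$$
\langle T^kr,s\rangle=\langle B^\top(\lambda^{k+1}-\lambda^k),\,v^{k+1}-v^k\rangle\ge0 .
$$

Thus $\|z^{k+1}-z^k\|_k^2=\|r\|_{T^k}^2+\|s\|_{T^k}^2\le R_k$. ∎

**Theorem 2.** *Under Assumption 1, for all $l\ge1$ and all $z$,*

$$
\phi(y)-\phi(\bar y^l)+(z-\bar z^l)^\top F(\bar z^l)\ \ge\ -\frac1{2l}\Big(\|z-z^0\|_0^2+K\|z-z^*\|_0^2+K\|z^1-z^*\|_0^2\Big), \tag{10}
$$

*where $K=2(P-1)$.*

*Proof.* The left side is $-G(\bar z^l,z)$. Add (6) for $k=0$ to (9), drop the terms $R_k$, and use the convexity of $G(\cdot,z)$:

$$
2l\,G(\bar z^l,z)\le\sum_{k=0}^{l-1}2G(\tilde z^{k+1},z)\le\|z^0-z\|_0^2-\|z^1-z\|_0^2+V_0(z^1).
$$

Since $c_0=2(P-1)$, this is (10). ∎

## 5. The optimal constant

The proof of the rate is complete. This section compares its constant with that of Xu et al. (2017), whose Theorem 2 states (10) with $K=SP$.

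### 5.1. A lower bound

**Proposition 1.** *Let $(\epsilon_k)$ be any summable nonnegative sequence. Put $\tau_k=\prod_{t=1}^k(1+\epsilon_t)$ and $T^k=\tau_kI_2$. If $0\le K<2(P-1)$, then (10) fails for some consensus problem with $N=1$, $d=2$ and real-valued convex $f,g$, and some choice of $z^0$, $z$ and $l$.*

*Proof.* We make the iterates perform a slow half turn around the solution. Identify $\mathbb R^2$ with $\mathbb C$. For $l\ge3$, put $\theta=\pi/l$ and take

$$
A=I,\quad B=-I,\quad b=0,\qquad f=P\operatorname{dist}(\cdot,e^{i\theta}\mathbb R),\qquad g=P\operatorname{dist}(\cdot,\mathbb R).
$$

The two lines meet only at $0$, as do their normal lines, so $z^*=0$ is the only primal-dual solution. Start from $z^0=(0;1;0)$.

*The iterates.* Let $L$ be either line and let $|x|\le1$. The minimizer of $P\operatorname{dist}(\cdot,L)+\frac{\tau_k}2|\cdot-x|^2$ is the projection of $x$ onto $L$, because the normal component is soft-thresholded at level $P/\tau_k\ge1$. The two minimizations in (2) have this form, with $x=\zeta_k:=v^k+\lambda^k/\tau_k$ and $x=u^{k+1}-\lambda^k/\tau_k$ respectively.

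Suppose that $v^k\in\mathbb R$, $\lambda^k\in i\mathbb R$ and $|\zeta_k|\le1$, as is true for $k=0$. Put $\omega=\frac12(1+e^{-2i\theta})=e^{-i\theta}\cos\theta$. Then

$$
u^{k+1}=\tfrac12\big(\zeta_k+e^{2i\theta}\,\overline{\zeta_k}\big),\qquad
\lambda^k/\tau_k=\tfrac12\big(\zeta_k-\overline{\zeta_k}\big),
$$

so $u^{k+1}-\lambda^k/\tau_k=\overline{\omega\zeta_k}$. It follows that $v^{k+1}=\operatorname{Re}(\omega\zeta_k)$, that $\lambda^{k+1}=i\tau_k\operatorname{Im}(\omega\zeta_k)$, and that

$$
\zeta_{k+1}=\operatorname{Re}(\omega\zeta_k)+\frac{i\operatorname{Im}(\omega\zeta_k)}{1+\epsilon_{k+1}}. \tag{11}
$$

The supposition therefore holds for every $k$, by induction.

*The half turn.* We have $|\omega\zeta_k-\zeta_k|\le|\omega-1|=\sin\theta\le\theta$. Together with (11) and $\zeta_0=1$, this gives

$$
|v^{k+1}-v^k|\le\theta,\qquad |\operatorname{Im}(\omega\zeta_{k-1})|\le\min\{1,k\theta\}.
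$$

Since $|\omega|\le1$,

$$
|\zeta_l-\omega^l|\le\sum_{k=1}^l|\zeta_k-\omega\zeta_{k-1}|\le\sum_{k\ge1}\epsilon_k\min\{1,k\pi/l\}.
$$

Now let $l\to\infty$, with the problem varying accordingly. The last sum tends to $0$ by dominated convergence, and $\omega^l=-\cos^l(\pi/l)\to-1$. Hence $v^l\to-1$.

*The gap.* Take $z=(0;-1;0)$. Then $F(z)=(0;0;1)$ and $\phi(y)=\phi(\bar y^l)=0$. Since $\hat\lambda^{k+1}=\lambda^{k+1}+\tau_k(v^k-v^{k+1})$,

$$
l\,G(\bar z^l,z)=\sum_{k=0}^{l-1}\operatorname{Re}\hat\lambda^{k+1}
=P(1-v^l)-\sum_{k=0}^{l-1}(P-\tau_k)(v^k-v^{k+1}).
$$

The last sum has modulus at most $\frac\pi l\sum_{k<l}(P-\tau_k)$, which tends to $0$ because $\tau_k\to P$. Thus $2l\,G(\bar z^l,z)\to4P$.

On the other hand, $\|z-z^0\|_0^2=4$, $\|z-z^*\|_0^2=1$ and $\|z^1-z^*\|_0^2=|\omega|^2\le1$. So (10) would give $2l\,G(\bar z^l,z)\le4+2K$. As $4+2K<4P$, this fails for large $l$. ∎

### 5.2. Comparison with the original statement

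Fix the sequence of relative changes $(\epsilon_k)$. By Theorem 2 and Proposition 1, the bound with $K=SP$ holds for all problems and all penalties with these changes if and only if

$$
SP\ge2(P-1),
$$

and in that case Theorem 2 implies it. The condition holds when $S=0$ or $S\ge2$. It fails whenever $0<S<1$, since then $(2-S)P\ge(2-S)(1+S)>2$. The bound with $K=2SP$ always follows from Theorem 2, because

$$
P-1=\sum_{k\ge1}\epsilon_k\prod_{t<k}(1+\epsilon_t)\le SP .
$$

For a concrete failure, raise the penalty once, from $\tau_0=1$ to $\tau_1=3/2$, so that $SP=3/4$. In the example above, $2l\,G(\bar z^l,z)$ tends to $6$, while the original bound allows at most $11/2$. The discrepancy lies in Lemma 4 of Xu et al., which estimates the accumulated error from the changes of norm. Here that error is $\|z-z^1\|_1^2-\|z-z^1\|_0^2$, which tends to $2$, whereas the lemma bounds it by $3/2$. Their $O(1/k)$ conclusion is unaffected.

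## 6. Conclusion

The ergodic rate for adaptive ADMM has a proof of the same shape as the proof for a constant penalty: one inequality per step, then a telescoping sum. It is enough to add to the usual squared distance a term weighted by the adaptation still to come. The same sum shows that the residuals vanish, and it gives the optimal coefficient $2(P-1)$.
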